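# Cross-chain Swaps without Synchrony

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cross-chain swap protocols protect their participants with time-locks, so they are safe only if transactions are processed within a known delay. This paper asks which swaps can be executed with no timing assumption and no trusted party, if a small probability of error is allowed. Each asset is held by its own public, deterministic contract that cannot observe other chains. Under standard cryptographic assumptions, every two-party swap can be executed in this setting with arbitrarily small, though not negligible, error. With more parties, the answer depends on their preferences. For *gradual* preferences, which include all value-based ones, arbitrarily small error is possible if and only if the swap decomposes into bilateral trades that never leave a party worse off than at the start. Otherwise the error is bounded below by a constant, regardless of the cryptography and the number of rounds. In Herlihy's all-or-nothing model, the error is at least $1/(2n+1)$ for $n\ge 3$ parties. For value-based preferences, deciding whether arbitrarily small error is possible is PSPACE-complete.

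## I. Introduction

A cross-chain swap lets distrusting parties exchange assets that are hosted by different blockchains. Herlihy [2] modeled a swap as a digraph of asset transfers and gave an atomic protocol for every strongly connected digraph. Chan, Chrobak and Lesani [1] allowed each party to have its own preferences over outcomes. They characterized the resulting *swap systems* that have atomic protocols, and proved that recognizing them is $\Sigma_2^P$-complete.

These protocols assume *synchrony*. A party whose asset has been claimed must respond before a time-lock expires. An attacker who can delay that response, say by congesting a blockchain, takes the asset for free. Several impossibility results [3, 4, 5] indicate that synchrony can be dropped only at the price of a trusted party or a shared ledger.

Those results leave open two questions. Can synchrony be replaced by a small probability of error, against an attacker who controls all delays and all other participants? If so, for which digraphs and preferences?

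We study these questions for contracts that are public and deterministic and cannot observe other chains, as in [3]. Our positive results use standard cryptographic assumptions. We show that two parties can always swap with error $\varepsilon$, for any $\varepsilon>0$. Consequently, so can any group that is able to reach its goal through acceptable bilateral trades. Our main theorem shows that, for a broad class of preferences that we call *gradual*, nothing else can be done. This class contains the value-based preferences of Imoto et al. [6]. Some restriction is necessary: with dependencies between assets, of the kind introduced in [1], three parties may be able to execute a swap in which no bilateral trade is available at the start.

The paper is organized as follows.

- Section II defines asynchronous protocols for swap systems.
- Section III gives a protocol without time-locks. For two parties it has all the properties of an atomic protocol, up to error $\varepsilon$.
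- Section IV characterizes the swaps that can be executed with arbitrarily small error under gradual preferences.
- Section V shows that error $\varepsilon$ requires $\Omega(1/\varepsilon)$ rounds, and that in Herlihy's model arbitrarily small error is possible only for two parties.
- Section VI proves PSPACE-completeness for value-based preferences.

For more than two parties, our positive results concern liveness and safety; we do not claim a strong Nash equilibrium. The lower bounds use no equilibrium condition, so they also apply to atomic protocols.

## II. Swap Systems and Asynchronous Protocols

**Swap systems.** We recall the model of [1]. A swap system consists of a digraph $D=(V,A)$ with $n$ vertices and a preference poset for each vertex. Vertices are parties, and an arc $(u,v)$ is an asset that $u$ owns and may transfer to $v$. We allow parallel arcs. By $E_{uv}$ we denote the set of arcs between $u$ and $v$, in either direction.

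We describe an outcome of $v$ by its *bundle*, the set of arcs at $v$ whose assets $v$ ends up holding. Thus NoDeal is the set of outgoing arcs of $v$, and Deal is the set of incoming arcs. Each party strictly prefers Deal to NoDeal, and any bundle to its proper subsets. A bundle is *acceptable* if it is at least as good as NoDeal. So supersets of acceptable bundles are acceptable, and proper subsets of NoDeal are not.

A *state* is a set $X\subseteq A$ of transferred assets, and $X_v$ is the bundle of $v$ in $X$. State $X$ is *acceptable* if each $X_v$ is acceptable. It *dominates* $D$ if each $X_v$ is at least as good as Deal.

**Trades.** A *trade* is a change from one acceptable state to another that affects only one set $E_{uv}$. We write $X\sim Y$ if a sequence of trades leads from $X$ to $Y$.

**Observation 1.** *If $X$ and $Y$ are acceptable, and $Y$ is obtained from $X$ by giving some assets to a single party, then $X\sim Y$ by trades that move one asset each.*

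Indeed, as these assets are moved one by one, the recipient has at least its bundle in $X$, and every other party has at least its bundle in $Y$.

**Gradual preferences.** The preferences of $v$ are *gradual* if any two acceptable bundles $S,S'$ of $v$ satisfy the following condition. The neighbors of $v$ can be ordered so that, starting from $S$ and replacing $S\cap E_{uv}$ by $S'\cap E_{uv}$ for one neighbor $u$ after another, we pass only through acceptable bundles. There are two basic examples.

- Preferences are *value-based* if $v$ assigns a positive integer value to each asset and prefers bundles of larger total value. Ties with NoDeal are resolved against NoDeal, and other ties are incomparable. These preferences are gradual: first make the replacements that increase the value, then the others.
- If $v$ shares only one arc with each neighbor, then *any* preferences of $v$ are gradual: first add assets, then remove assets.

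*Example 1.* Three parties want to pass three items around a directed triangle. No trade is possible from $\emptyset$. Now add a reverse arc for each item, representing a deposit owned by the buyer. Each party values its own item at 2, the item it wants at 6, its own deposit at 3, and its buyer's deposit at 2. The parties can trade each item for the corresponding deposit, and then return the deposits one by one. This reaches the desired state, with all deposits back where they started.

**Protocols.** Each asset is initially held by its own *contract*. A contract is a deterministic program whose public state is determined by its *log*, the sequence of transactions it has processed. Transactions identify their senders. A contract may irrevocably *pay* its asset to one end of the arc. It has no other input; in particular, it cannot verify the state of another chain. Since we assume nothing about time, a clock tick is just a transaction that anyone can submit.

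Parties are randomized programs, possibly with keys from a trusted setup. In one *step*, a party reads the logs and its delivered messages, and then submits transactions and sends messages. The swap system is fixed, and all programs run in time polynomial in a security parameter $\lambda$.

The adversary sees all transactions and messages when they are sent. It schedules all steps and deliveries. It may also order a party to *quit* at any time, which models the party running out of patience. A party may quit on its own as well. Quitting does not stop the party's program; it tells the party to collect its assets. A *turn* of a party is a step taken when none of its transactions is pending.

In the *lock-step execution*, all parties conform and nobody is ordered to quit. In each round all parties take a step, and then everything they sent is delivered in a fixed order.

**Properties.** A protocol *realizes* an acceptable state $G$ *with error* $\varepsilon$ if the following hold for some $T$ and $K$ polynomial in $\lambda$.

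- *Liveness:* Except with probability $\varepsilon$, after $T$ rounds of the lock-step execution each party $v$ has been paid $G_v$.
- *Safety:* Let $v$ conform, and let a polynomial-time adversary control all other parties. The probability that $v$ quits, takes $K$ more turns, and has still not been paid an acceptable bundle is at most $\varepsilon$.
- *Opting out:* A conforming party that quits before its first step is always paid all its outgoing assets within $K$ turns.

The last condition represents a party that declines to deposit its assets. All probability bounds are up to terms negligible in $\lambda$. When $G$ dominates $D$, these properties are the asynchronous counterpart of *uniformity* in [1].

**Cryptographic assumptions.** Our protocol uses non-interactive, perfectly binding bit commitments. It also uses multi-party computation that is secure with abort against any number of corrupt parties. Both exist if one-way permutations and enhanced trapdoor permutations exist [7]. Secure computations that are run one after another can be analyzed as calls to an ideal functionality [8]. In such a call, the adversary learns the output first and may then withhold it.

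## III. A Protocol without Time-Locks

The idea is easiest to see with two parties. In each iteration, each party secretly draws a bit that is rarely 1. With bit 0 it may withdraw its old bundle. With bit 1 it may withdraw its new bundle, but doing so reveals the bit, which entitles the other party to the remaining assets. So a party with bit 0 is always safe. A party with bit 1 is at risk, but its counterparty does not know when this happens. After each iteration, the parties learn only whether *both* bits are 1. If they are, both parties are safe again, and the trade can be made final.

We describe the protocol for a more general move than a trade. Let $X,Y$ be acceptable states that differ only on *inner* arcs, those with both ends in a set $C$ of at least two parties. The change from $X$ to $Y$ is a *leap of $C$* if there are acceptable bundles $N_v\subseteq Y_v$, for $v\in C$, such that

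$$F_v(Q)=\bigcup_{u\notin Q}(X_v\cap E_{uv})\ \cup\ \bigcup_{u\in Q}(E_{uv}\setminus N_u)$$

is acceptable for all $v\in C$ and $Q\subseteq C\setminus\{v\}$. Every trade is a leap. Take $C=\{u,v\}$, $N_u=Y_u$ and $N_v=Y_v$; then $F_v(\emptyset)=X_v$ and $F_v(\{u\})=Y_v$.

**Theorem 1.** *Suppose that a sequence of $k\ge1$ leaps leads from $\emptyset$ to $G$. Under the assumptions of Section II, for every $0<\varepsilon<1$ there is a protocol that realizes $G$ with error $\varepsilon$. Each leap that is a trade takes $O(\varepsilon^{-2}\log(2k/\varepsilon))$ iterations.*

*Proof.* Let $p$ be the power of $1/2$ in $(\varepsilon/4,\varepsilon/2]$. For a leap of $C$ from $X$ to $Y$, let $R=\lceil p^{-|C|}\ln(k/\varepsilon)\rceil$. For this leap, each $v\in C$ draws independent bits $b^v_1,\dots,b^v_R$, each equal to 1 with probability $p$. We set $b^v_0=0$; this bit is public and needs no opening.

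**Contracts.** Between leaps, a contract is *at rest*: it pays its asset, on request, to the current holder. During the leap, each inner contract passes through stages named by sets of indices,

$$\mathrm{Rest}(X),\ \{0\},\ \{0,1\},\ \{1\},\ \{1,2\},\ \{2\},\ \dots,\ \{R\}.$$

From any stage $\{r\}$ with $r\ge1$ it may go to $\mathrm{Rest}(Y)$ instead. A contract makes a transition only when both ends of its arc have requested that transition of that leap. A party's request to enter $\{0\}$ carries commitments to its bits. A contract that has paid stays in its stage.

In a stage $W$, a party $u$ may withdraw an asset $e\in E_{uv}$ if it opens its bits $b^u_r$ for all $r\in W$ and one of the following holds:

- (w.1) these bits are all 0, and $e\in X_u$;
- (w.2) these bits are all 1, and $e\in N_u$;
- (w.3) these bits are all 0, and $u$ presents an opening to 1 of one of $v$'s commitments for this leap.

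**Parties.** The members of $C$ securely compute the following function $\mathrm{AND}_r$. Each member inputs its $r$-th commitment with an opening, and the $r$-th commitments that its neighbors in $C$ posted on its contracts. The function aborts if an opening is invalid, or if two inputs disagree about some party's commitment. Otherwise it outputs the conjunction of the committed bits.

Each party executes Algorithm 1 for the leaps it belongs to, in order, and then quits. To *advance* to a stage means to request it on all of one's inner contracts and wait until all of them have reached it.

> **Algorithm 1: one leap, for party $v$**
>
> 1. Advance to $\{0\}$. Quit if a neighbor posted different commitments on different contracts.
> 2. For $r=1,\dots,R$:
>    - Advance to $\{r-1,r\}$, and then to $\{r\}$.
>    - Compute $\mathrm{AND}_r$. Quit if the computation aborts.
>    - If the output is 1, advance to $\mathrm{Rest}(Y)$ and end the leap.
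> 3. Quit.

Suppose that $v$ quits during a leap. From then on, its inner contracts are confined to at most two consecutive stages: the last one it finished advancing to, and the one it has requested since, if any. Let $W^*$ be the set of indices in these stages, so $|W^*|\le2$. All other contracts of $v$ are at rest.

At every turn after quitting, $v$ asks each of its contracts to pay it. It attaches the openings of its bits with indices in $W^*$, and all openings to 1 that it sees in the logs. It opens no other commitments.

**Liveness and opting out.** If all parties conform, all members of the earliest unfinished leap eventually work on it. This leap fails with probability $(1-p^{|C|})^R\le\varepsilon/k$, which gives liveness. Opting out holds because no contract leaves its initial stage without a request from both ends.

**Safety.** Let $v$ conform, and replace the secure computations by ideal calls. Quitting during a call counts as an abort. If $v$ quits outside a leap, it is paid its bundle in an acceptable state. For quitting during a leap we first consider two cases.

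*Case 1: Some call $\mathrm{AND}_r$ of this leap has produced 1,* whether or not $v$ received the output. Then the inner contracts of $v$ are in stage $\{r\}$ or $\mathrm{Rest}(Y)$. Party $v$ and all its neighbors in $C$ are committed to 1 at index $r$. In both stages, a neighbor $u$ can withdraw only assets in $Y_u$, and $v$ can withdraw those in $N_v$. So $v$ is paid at least $N_v$.

*Case 2: All bits of $v$ with indices in $W^*$ are 0.* Assume that the adversary never presents an opening to 1 of a commitment of $v$. Then no neighbor can use (w.3). Consider a neighbor $u\in C$. By the second turn of $v$, every asset in $X_v\cap E_{uv}$ has been paid to someone.

Suppose that $u$ took one of them. It must have used (w.2). The two stages then share an index at which $u$ is committed to 1, so in neither stage can $u$ withdraw anything outside $N_u$. Party $v$ sees $u$'s opening, uses (w.3), and by its third turn has been paid all of $E_{uv}\setminus N_u$. Thus $v$ is paid at least $F_v(Q)$, where $Q$ is the set of such neighbors.

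It remains to bound the probability of two bad events. The first is that $v$ quits during a leap and neither case applies. The second is that, in Case 2, the adversary opens a commitment of $v$ to 1.

Stop the execution if $v$ quits with a 1 among its bits in $W^*$. Before this point, $v$ opens none of its commitments to 1. Replace all these commitments by commitments to 0, and let the ideal calls use the true bits of $v$. By the hiding property, the probabilities of the bad events change negligibly. The second event is now impossible, by the binding property.

The adversary's view now depends on the bits of $v$ only through the outputs of the calls. Each call either reveals one bit $b^v_r$, if all other inputs are valid and equal to 1, or does not depend on the bits of $v$. The view determines when $v$ quits, and it determines $W^*$. In the first bad event, $b^v_r=1$ for some $r\in W^*$ such that $\mathrm{AND}_r$ has not produced 1. Given the view, such a bit is either known to be 0 or equals 1 with probability $p$. So the event has probability at most $2p\le\varepsilon$. This proves safety with $K=3$. ∎

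**Corollary 1.** *Suppose that a two-party swap system has an atomic protocol in the sense of [1]. Under the assumptions of Section II, for every $\varepsilon>0$ it has an asynchronous protocol that realizes a state $G$ dominating $D$ with error $\varepsilon$. Moreover, no polynomial-time coalition can improve on $G$ with probability more than $\varepsilon$.*

*Proof.* By [1, Theorem 3], there is a state $G$ that dominates $D$ and that the two parties cannot jointly improve on. Apply Theorem 1 to the single trade from $\emptyset$ to $G$. Except with probability $\varepsilon$, a conforming party $v$ is paid $G_v$ or its NoDeal bundle. This leaves the other party $u$ with at most $G_u$ or its own NoDeal bundle. Neither is better than $G_u$. ∎

## IV. A Characterization of Swaps with Asynchronous Protocols

We now show that, for gradual preferences, a sequence of trades is the only way to obtain arbitrarily small error. Let $M=3n\cdot 2^{n-1}\cdot 2^{|A|2^n}$.

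**Theorem 2.** *Let $G$ be an acceptable state of a swap system in which all preferences are gradual.*

*(a) If $\emptyset\sim G$ then, under the assumptions of Section II, $G$ can be realized with every error $\varepsilon>0$.*

*(b) If $\emptyset\not\sim G$, then every protocol that realizes $G$ has error at least $1/(M+1)$.*

Part (a) follows from Theorem 1. The difficulty in part (b) is that the bound must not depend on the number of rounds. As in Section III, parties may be vulnerable at rare secret times, even several parties at once, so the execution itself need not trace a sequence of trades. Instead, we show that a party is secure whenever the others see their own powers in a *new* combination. We then build the sequence backwards in time, jumping to such first occurrences.

Fix a protocol. All objects below are functions of the setup and the parties' random tapes. We write $P+w$ for $P\cup\{w\}$ and $V-w$ for $V\setminus\{w\}$.

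**Experiments.** Let $\Gamma_0$ be the initial configuration. For $1\le t\le T+1$, let $\Gamma_t$ be the configuration of the lock-step execution after the steps of round $t$ and before its deliveries. A *moment* is a number $m\in\{0,\frac12,1,\dots,T+1\}$.

For each moment $m$ and set $P$ of parties, we define sets of logs $\Lambda^m(P,e)$ for $e\in A$, and experiments $\mathrm{Exp}^m(P,w)$ for $w\notin P$. The definition is by induction on $|P|$. The set $\Lambda^m(P,e)$ consists of:

- (l.1) the log of $e$ in $\Gamma_{\lfloor m\rfloor}$;
- (l.2) the final log of $e$ in each $\mathrm{Exp}^m(Q,x)$ with $x\notin Q$ and $Q+x\subseteq P$;
- (l.3) if $m$ is not an integer, all logs in $\Lambda^{m-1/2}(P,e)$ and $\Lambda^{m+1/2}(P,e)$.

Let $L^m(P,w)$ be the set of arcs $e$ at $w$ such that some log in $\Lambda^m(P,e)$ pays $e$ to the other end. These are the assets that $P$ can make $w$ lose.

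Experiment $\mathrm{Exp}^m(P,w)$ starts in $\Gamma_{\lfloor m\rfloor}$. For each $e\in L^m(P,w)$, the log of $e$ is extended to the first such paying log, in some fixed order. Then $w$ is ordered to quit and takes $K$ turns, during which only its own transactions are delivered. The experiment *succeeds* if $w$ has been paid an acceptable bundle.

We will repeatedly use two immediate facts. The set $L^m(P,w)$ grows with $P$, and $L^t(P,w)\subseteq L^{t\pm1/2}(P,w)$ for integers $t$.

**Lemma 1.** *Let $1\le t\le T+1$. In $\Gamma_{t-1}$, a polynomial-time adversary that controls $V-w$ can compute all sets $\Lambda^m(P,e)$ with $P\subseteq V-w$ and $m\in\{t-1,t-\frac12,t\}$. It can then carry out any one of the experiments $\mathrm{Exp}^m(P,w)$ against the real party $w$.*

*Proof.* The adversary sees everything pending in $\Gamma_{t-1}$. So it can compute the logs in $\Gamma_t$ and the states of its own parties there. The definition of $\Lambda^m(P,e)$ then involves a bounded number of runs of members of $P$ against contracts. The adversary can simulate these runs, because contracts are public and deterministic.

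By induction, for integer $m$, every log in $\Lambda^m(P,e)$ extends the log in $\Gamma_m$ by transactions from members of $P$. For other $m$, it extends the log in $\Gamma_{\lfloor m\rfloor}$ by such transactions and by transactions pending in $\Gamma_{\lfloor m\rfloor}$. Contracts do not observe each other, so the adversary can produce any combination of these logs, one per contract. For $m=t$, it first continues the lock-step execution to $\Gamma_t$. ∎

For an integer $t\ge1$, call $w$ *secure at $t$* if $\mathrm{Exp}^m(P,w)$ succeeds for all $P\subseteq V-w$ and $m\in\{t-1,t-\frac12,t\}$. The *$w$-pattern at $t$* is the list of all sets $L^t(P,x)$ with $P\subseteq V-w$ and $x\notin P$.

**Lemma 2.** *If the protocol realizes $G$ with error $\varepsilon<1/(M+1)$, then for some $\lambda$ and some choice of the randomness:*

- *(r.1) the lock-step execution pays according to $G$ within $T$ rounds, and*
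- *(r.2) every party $w$ is secure at the first time $t\ge1$ at which any given $w$-pattern occurs.*

*Proof.* There are at most $2^{|A|2^n}$ possible $w$-patterns. Fix $w$, a pattern, a set $P\subseteq V-w$, and $\delta\in\{0,\frac12,1\}$. By Lemma 1, an adversary can follow the lock-step execution until it finds, in $\Gamma_{t-1}$, that the pattern first occurs at $t$. It then carries out $\mathrm{Exp}^{t-\delta}(P,w)$. By safety, this experiment takes place and fails with probability at most $\varepsilon$. There are at most $M$ such adversaries, and (r.1) fails with probability at most $\varepsilon$. For large $\lambda$, the sum of these probabilities is less than 1. ∎

**From experiments to states.** For $w\notin P$, define a bundle $B^m(P,w)$ of $w$ by

$$B^m(P,w)\cap E_{wx}=\begin{cases}E_{wx}\setminus L^m(P,w)&\text{if }x\in P,\\ E_{wx}\cap L^m(P+w,x)&\text{if }x\notin P+w.\end{cases}$$

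Say that $w$ is *covered against $P$ at $m$* if this bundle is acceptable. An asset paid to $w$ in $\mathrm{Exp}^m(P,w)$ is not in $L^m(P,w)$, and its final log belongs to $\Lambda^m(P+w,e)$. Hence it lies in $B^m(P,w)$. So *if the experiment succeeds, then $w$ is covered.*

For an ordering $\pi$ of $V$, let $\pi_x$ be the set of predecessors of $x$. We define a state $X(m,\pi)$ in which the parties help themselves in this order. Whenever $x$ precedes $y$, party $x$ holds $E_{xy}\cap L^m(\pi_x+x,y)$, and $y$ holds the rest of $E_{xy}$.

Since $\pi_x+x\subseteq\pi_y$, the bundle of each $y$ in this state contains $B^m(\pi_y,y)$. Call $\pi$ *good at $m$* if each $y$ is covered against $\pi_y$ at $m$. In that case $X(m,\pi)$ is acceptable.

**Lemma 3.** *For every $\pi$, $X(0,\pi)=\emptyset$. If (r.1) holds, then $X(T+1,\pi)=G$, and at $T+1$ every party is covered against every set of other parties.*

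*Proof.* Let $x$ precede $y$, and let $e\in E_{xy}$. If $x$ is the tail of $e$, then $\mathrm{Exp}^0(\pi_x,x)$ pays $e$ to $x$, by the opting-out property. So $e\in L^0(\pi_x+x,y)$. If $y$ is the tail, then $e\notin L^0(\pi_x+x,y)$, as otherwise $\mathrm{Exp}^0(\pi_x+x,y)$ would violate that property. Either way, the tail holds $e$.

Under (r.1), all contracts in $\Gamma_{T+1}$ have paid according to $G$. So each $L^{T+1}(P,w)$ consists of the arcs at $w$ outside $G_w$, and the other claims follow. ∎

The next three lemmas show how the moment and the ordering can be changed by trades.

**Lemma 4.** *Let $t$ be an integer and $m=t\pm\frac12$. If $\pi$ is good at $t$ and at $m$, then $X(t,\pi)\sim X(m,\pi)$ by trades that move one asset each.*

*Proof.* Define $H_i$ like $X(m,\pi)$, except that the first $i$ parties determine what they hold against later parties using moment $t$. Each of the first $i$ parties $y$ has at least $B^t(\pi_y,y)$. Each other party $y$ has at least $B^m(\pi_y,y)$. So $H_i$ is acceptable. State $H_{i-1}$ is obtained from $H_i$ by giving assets to the $i$-th party. Observation 1 now leads from $H_n=X(t,\pi)$ to $H_0=X(m,\pi)$. ∎

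In Lemmas 5 and 6 the moment is fixed, and we omit it. We write orderings as concatenations, and use the same letter for a sequence and its set of members.

**Lemma 5.** *If $\pi=(P,x,y,Z)$ and $\pi'=(P,y,x,Z)$ are both good, then $X(\pi)\sim X(\pi')$.*

*Proof.* In $X(\pi)$, give $x$ all of $E_{xz}\cap L(P+x+y,z)$, for each $z\in Z$. Each $z$ still has $B(\pi_z,z)$, so the new state is acceptable and Observation 1 applies. In $X(\pi')$, do the same for $y$. The two resulting states differ only on $E_{xy}$. ∎

**Lemma 6.** *Let $(P,w,Z)$ be good. Suppose that each $z\in Z$ is covered against every set of other parties, that $w$ is covered against $V-w$, and that $w$ has gradual preferences. Then $X(P,w,Z)\sim X(P,Z,w)$.*

*Proof.* Both orderings are good for every order of $Z$. By Lemma 5, it is enough to prove the claim for one order of $Z$ of our choice.

Let $S$ be the bundle of $w$ in $X(P,w,Z)$. It does not depend on the order of $Z$. Let $S'$ agree with $S$ on the arcs shared with $P$, and let $S'\cap E_{wz}=E_{wz}\setminus L(V-w,w)$ for $z\in Z$. Then $S'\supseteq B(V-w,w)$, so both bundles are acceptable. As $w$ has gradual preferences, we can order $Z$ as $z_1,\dots,z_k$ so that each bundle $S_i$ is acceptable, where $S_i$ agrees with $S'$ on the arcs shared with $z_1,\dots,z_i$ and with $S$ elsewhere.

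Let $P_j=P\cup\{z_1,\dots,z_j\}$. For $0\le i\le k$, define a state $H_i$ as follows.

- Arcs with an end in $P$ are assigned as in $X(P,w,Z)$.
- Party $w$ holds $S_i$.
- For $j<l$, party $z_j$ holds the part of $E_{z_jz_l}$ that lies in $L(P_j,z_l)$ if $j\le i$, and the part that lies in $L(P_j+w,z_l)$ if $j>i$.

Thus $H_0=X(P,w,Z)$. We claim that each $H_i$ is acceptable. Only the members of $Z$ need to be checked.

If $j>i$, then the parties in $P_{j-1}+w$ hold against $z_j$ only assets in $L(P_{j-1}+w,z_j)$. So $z_j$ has at least $B(P_{j-1}+w,z_j)$.

If $j\le i$, then the parties in $P_{j-1}$ hold against $z_j$ only assets in $L(P_{j-1},z_j)$. Also, $z_j$ holds $E_{wz_j}\cap L(V-w,w)$, which contains $E_{wz_j}\cap L(P_j,w)$. So $z_j$ has at least $B(P_{j-1},z_j)$. This proves the claim.

Now let $H'$ be obtained from $H_{i-1}$ by reassigning $E_{wz_i}$ as in $H_i$. In $H'$, party $w$ has $S_i$, party $z_i$ has at least its bundle in $H_i$, and all others have their bundles in $H_{i-1}$. So the change from $H_{i-1}$ to $H'$ is a trade. Moreover, $H'$ is obtained from $H_i$ by giving assets to $z_i$. Hence $H_{i-1}\sim H_i$.

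Finally, the acceptable state $X(P,Z,w)$ is obtained from $H_k$ by giving assets to $w$, and Observation 1 applies. ∎

*Proof of Theorem 2(b).* Suppose that the error is below $1/(M+1)$, and fix the randomness as in Lemma 2. We show that $\emptyset\sim G$.

For an integer $t$, call $(t,\pi)$ *valid* if $X(t,\pi)\sim G$ and each party $x$ is covered at $t$ against every subset of $\pi_x$. By Lemma 3, $(T+1,\pi)$ is valid. Choose a valid pair with the smallest $t$. If $t=0$, Lemma 3 gives $\emptyset\sim G$. So suppose, towards contradiction, that $t\ge1$.

*Case 1: All parties are secure at $t$.* Then all parties are covered against all sets at $t-1$, $t-\frac12$ and $t$. Two applications of Lemma 4 show that $(t-1,\pi)$ is valid, contradicting the choice of $t$.

*Case 2: Some party is not secure at $t$.* Let $w$ be the last such party in $\pi$. Write $\pi=(P,w,Z)$ and $\pi'=(P,Z,w)$. Let $t'\ge1$ be the first time with the same $w$-pattern as $t$. By (r.2), $w$ is secure at $t'$, and so $t'<t$.

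The bundle $B^t(V-w,w)$ is determined by the $w$-pattern, so $w$ is covered against $V-w$ at $t$ as well. All members of $Z$ are secure at $t$. Lemma 6 therefore gives $X(t,\pi')\sim X(t,\pi)\sim G$.

Since $w$ is last in $\pi'$, the $w$-pattern determines $X(t,\pi')$. It also determines each bundle $B^t(Q,x)$ with $x\ne w$ and $Q\subseteq\pi'_x$. These bundles are acceptable, by validity for $x\in P$ and by security for $x\in Z$. The state and the bundles are the same at $t'$, where in addition $w$ is covered against every set. So $(t',\pi')$ is valid, again a contradiction. ∎

*Comment:* If no two parties share more than one arc, then all preferences are gradual and no trade leaves $\emptyset$. In such a digraph, no state other than $\emptyset$ can be realized with arbitrarily small error, whatever the preferences.

*Example 2.* Theorem 2(b) fails without the assumption on preferences. Take three parties, with two arcs $p_{uv},q_{uv}$ from $u$ to $v$ for each ordered pair. Think of $p_{uv}$ as an item and of $q_{uv}$ as a fee. A party is willing to exchange items with both partners. It will exchange with just one partner only if it also keeps its fee and collects that partner's fee. Formally, $u$ accepts the supersets of NoDeal, of $N_u=\{p_{vu},p_{wu}\}$, and of

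$$F_u^w=\{p_{uv},q_{uv},\ p_{wu},q_{wu},q_{uw}\},$$

for both ways of naming the other two parties $v,w$.

No trade leaves $\emptyset$. After a trade between $u$ and $w$, party $u$ would have to hold its NoDeal bundle or $F_u^w$, and symmetrically for $w$. But $F_u^w$ intersects both of the options of $w$, and vice versa, so nothing can move.

Nevertheless, the change from $\emptyset$ to $A$ is a leap of all three parties. Indeed, $F_u(\emptyset)$ is NoDeal, $F_u(\{w\})=F_u^w$, and $F_u(\{v,w\})\supseteq N_u$. By Theorem 1, the whole swap can be realized with arbitrarily small error.

## V. Round Complexity and Herlihy's Swap Model

The experiments of Section IV give two more lower bounds. Neither assumes gradual preferences. The first shows that the error cannot be negligible.

**Theorem 3.** *In any swap system, a protocol that realizes a state $G\neq\emptyset$ in $T$ rounds has error $\varepsilon\ge1/(n(2T+3)+1)$.*

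*Proof.* Fix an ordering $\pi$. For each party $x$, consider the adversary that carries out $\mathrm{Exp}^m(\pi_x,x)$ at a uniformly random moment $m$. By safety, the expected number of moments at which this experiment fails is at most $(2T+3)\varepsilon$.

If the bound in the theorem were false, then with positive probability (r.1) would hold and $\pi$ would be good at all moments. By Lemmas 3 and 4, trades that move one asset each would lead from $\emptyset$ to $G$. But the first of them leaves some party with a proper subset of NoDeal, which is not acceptable. ∎

In Herlihy's model, $D$ is strongly connected and the goal is $G=A$. A bundle of $v$ is acceptable exactly when it contains all incoming arcs or all outgoing arcs of $v$. For two parties, Theorem 1 gives arbitrarily small error. This is the only such case.

**Theorem 4.** *In Herlihy's model with $n\ge3$ parties, every protocol that realizes $A$ has error $\varepsilon\ge 1/(2n+1)$.*

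*Proof.* We first find a nonempty set $U$ of parties such that each $x\in U$ is the end of a path $y_x\to w_x\to x$ with $y_x\in U$ and $y_x\ne x$. If $U=V$ does not work, then for some $c$, every in-neighbor of $c$ has $c$ as its only in-neighbor. By strong connectivity, $D$ is then a star with center $c$ and arcs in both directions. As $n\ge3$, we can take $U=V-c$.

For $x\in U$, let $t_x$ be the first integer $t$ such that $\mathrm{Exp}^t(\emptyset,x)$ pays $x$ all its incoming assets. Under (r.1), $t_x$ exists. Also $t_x\ge1$, since otherwise $\mathrm{Exp}^0(\{x\},w_x)$ would violate the opting-out property. By Lemma 1, an adversary that controls $x$ can recognize $t_x$ in $\Gamma_{t_x-1}$. So for each $x\in U$ we obtain two attacks,

$$\mathrm{Exp}^{t_x-1}(\emptyset,y_x)\qquad\text{and}\qquad \mathrm{Exp}^{t_x-1/2}(\{x,y_x\},w_x).$$

Assume (r.1), and choose $x\in U$ with the smallest $t_x$. Suppose that its first experiment succeeds. Since $t_x-1<t_{y_x}$, party $y_x$ is not paid all its incoming assets there. So it is paid all its outgoing assets, including $(y_x,w_x)$. Then $L^{t_x-1/2}(\{x,y_x\},w_x)$ contains both the incoming arc $(y_x,w_x)$ and the outgoing arc $(w_x,x)$ of $w_x$, and the second experiment fails.

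Thus, for every choice of the randomness, either (r.1) fails or one of at most $2n$ attacks harms its victim. Therefore $(2n+1)\varepsilon\ge1$. ∎

## VI. PSPACE-Completeness

Let $\mathsf{SwapAsync}$ be the following decision problem. The input is a swap system with value-based preferences. The objective is to decide whether $\emptyset\sim G$ for some state $G$ that dominates $D$. By Theorem 2, under our cryptographic assumptions, this is the same as asking whether some such state can be realized with arbitrarily small error.

**Theorem 5.** *$\mathsf{SwapAsync}$ is PSPACE-complete, even for digraphs without parallel arcs.*

*Proof.* A sequence of trades can be guessed one state at a time, so the problem is in PSPACE by Savitch's theorem.

For hardness we use the following PSPACE-complete problem [9]. Given a 3CNF formula $\varphi$ and satisfying assignments $s,t$, decide whether they are *connected*, that is, whether single-variable flips lead from $s$ to $t$ through satisfying assignments. We may assume that no clause contains complementary literals.

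We first make the two assignments complementary. Add variables $y,z$, and let $\psi$ have the following clauses:

- $c\vee z$, for each clause $c$ of $\varphi$;
- $z\vee\bar y\vee\ell$, for each literal $\ell$ that is true in $t$;
- $\bar z\vee y$;
- $\bar z\vee y\vee\ell$, for each literal $\ell$ of an original variable.

The last clauses are redundant, and only ensure that every literal occurs. Let $s'$ extend $s$ by $y=z=0$. When $(y,z)=(0,0)$, formula $\psi$ is equivalent to $\varphi$. When $(y,z)=(1,0)$, it forces the assignment $t$. It is always true at $(1,1)$ and always false at $(0,1)$. So $s'$ and its complement satisfy $\psi$, and they are connected if and only if $s$ and $t$ are.

The swap system has a party for each literal $\ell$ of $\psi$, and two parties $c,c'$ for each clause $c$. Let $d_\ell\ge1$ be the number of clauses that contain $\ell$. Let $r_c\ge1$ be the number of literals of $c$ that are true in $s'$. The assets are as follows.

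- Each variable has a *token*, shared by its two literals and initially held by the one that is true in $s'$. Literal $\ell$ values it at $d_\ell$.
- For each $\ell\in c$ there is a *voucher*, shared by $\ell$ and $c$ and valued at 1 by both. It is initially held by $c$ if $\ell$ is true in $s'$, and by $\ell$ otherwise.
- There are arcs $(c,c')$ and $(c',c)$. Party $c'$ values both at 1. Party $c$ values them at 1 and $r_c$, respectively.

The initial bundles of $\ell$, $c$ and $c'$ have values $d_\ell$, $r_c+1$ and 1.

For a satisfying assignment of $\psi$, define its *canonical state* as follows. True literals hold their tokens and no vouchers. False literals hold all their vouchers. Each pair $c,c'$ has exchanged its two assets. This state is acceptable. The canonical state of the complement of $s'$ is $A$, so every party prefers Deal to NoDeal, as required.

$(\Rightarrow)$ Suppose that $s'$ is connected to its complement. One trade for each pair $c,c'$ leads from $\emptyset$ to the canonical state of $s'$. To simulate a flip that makes $\ell$ false, return the vouchers of $\ell$ to $\ell$, move the token, and give the vouchers of $\bar\ell$ to their clauses. Each clause that contains $\ell$ has another literal that stays true, so all intermediate states are acceptable. Hence $\emptyset\sim A$.

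$(\Leftarrow)$ In an acceptable state, call a literal true if it holds its token. Party $c'$ holds at least one of its two assets, so $c$ must hold a voucher. A false literal must hold all its vouchers. So every acceptable state defines a satisfying assignment, and a trade flips at most one variable.

Now let $\emptyset\sim G$, where $G$ dominates $D$. For a literal that is false in $s'$, any bundle without the token is a subset of NoDeal, and so is worse than Deal. Thus $G$ defines the complement of $s'$, which is therefore connected to $s'$. ∎

## VII. Related Works

The digraph model is due to Herlihy [2], value-based preferences to Imoto et al. [6], and swap systems to Chan, Chrobak and Lesani [1]. All three assume synchrony.

Herlihy, Liskov and Shrira [3] sketch a proof that tolerating periods of asynchrony requires a shared ledger. Zamyatin et al. [4] derive the need for a trusted party from the impossibility of fair exchange. Van Glabbeek, Gramoli and Tholoniat [5] prove an impossibility result for cross-chain payments without synchrony. Theorem 1 is consistent with these results because it allows a non-negligible error. Theorems 2 and 4 show where impossibility persists even then.

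Some protocols need timeouts on only one of two chains [17, 18]. JugglingSwap [19] obtains a form of partial fairness by releasing secret keys gradually. Probabilistic swaps [20] make the intended outcome a lottery, and they still use timeouts.

Trading a small error for fairness is an old idea in cryptography [15]. Gordon and Katz [11] hide the decisive round from the adversary, and Beimel et al. [12] extend this approach to a constant number of parties without an honest majority. In our setting a party can test its own rights by simulating the public contracts, and it can present different histories to different contracts. Theorem 4 shows that the analogous extension to three parties fails here.

Repeating until several secret, biased coins all equal 1 resembles the rational secret sharing protocol of Halpern and Teague [13]. Replacing withdrawal rights by mutual consent is the principle of payment channels [21]. The hybrid argument of Theorem 3 is in the tradition of Cleve [14].

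Sandholm [16] studied how to divide an exchange into steps that need no enforcement. Theorem 2 identifies a setting in which a division into bilateral steps is necessary for all protocols. The reduction in Section VI treats assets as edges that can be reoriented, following the constraint logic of Hearn and Demaine [10].

## VIII. Conclusion

We showed that, under standard cryptographic assumptions, two parties can swap assets across isolated blockchains with arbitrarily small error, without timing assumptions or a trusted party. For gradual preferences, a multi-party swap can be realized in this way exactly when it decomposes into acceptable bilateral trades. For value-based preferences, deciding whether such a decomposition exists is PSPACE-complete.

Three questions remain open. The first is a characterization for arbitrary preferences, which by Example 2 must involve moves of more than two parties. The second is to determine when a multi-party asynchronous protocol can also be a strong Nash equilibrium. The third is the cost of one trade: our protocol uses $O(\varepsilon^{-2}\log(1/\varepsilon))$ iterations, while the lower bound is $\Omega(1/\varepsilon)$ rounds.

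## References

[1] E. Chan, M. Chrobak, M. Lesani. Cross-chain swaps with preferences. arXiv:2210.11791, 2022.

[2] M. Herlihy. Atomic cross-chain swaps. PODC, 2018.

[3] M. Herlihy, B. Liskov, L. Shrira. Cross-chain deals and adversarial commerce. PVLDB 13(2), 2019.

[4] A. Zamyatin et al. SoK: Communication across distributed ledgers. Financial Cryptography, 2021.

[5] R. van Glabbeek, V. Gramoli, P. Tholoniat. Cross-chain payment protocols with success guarantees. arXiv:1912.04513, 2019.

[6] S. Imoto, Y. Sudo, H. Kakugawa, T. Masuzawa. Atomic cross-chain swaps with improved space and local time complexity. arXiv:1905.09985, 2019.

[7] O. Goldreich. *Foundations of Cryptography*, Volumes I and II. Cambridge University Press, 2001 and 2004.

[8] R. Canetti. Security and composition of multiparty cryptographic protocols. Journal of Cryptology 13(1), 2000.

[9] P. Gopalan, P. Kolaitis, E. Maneva, C. Papadimitriou. The connectivity of Boolean satisfiability: computational and structural dichotomies. SIAM Journal on Computing 38(6), 2009.

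[10] R. Hearn, E. Demaine. PSPACE-completeness of sliding-block puzzles and other problems through the nondeterministic constraint logic model of computation. Theoretical Computer Science 343, 2005.

[11] S. D. Gordon, J. Katz. Partial fairness in secure two-party computation. Journal of Cryptology 25(1), 2012.

[12] A. Beimel, Y. Lindell, E. Omri, I. Orlov. $1/p$-secure multiparty computation without honest majority and the best of both worlds. CRYPTO, 2011.

[13] J. Halpern, V. Teague. Rational secret sharing and multiparty computation. STOC, 2004.

[14] R. Cleve. Limits on the security of coin flips when half the processors are faulty. STOC, 1986.

[15] M. Ben-Or, O. Goldreich, S. Micali, R. Rivest. A fair protocol for signing contracts. IEEE Transactions on Information Theory 36(1), 1990.

[16] T. Sandholm. Unenforced e-commerce transactions. IEEE Internet Computing 1(6), 1997.

[17] P. Hoenisch, S. Mazumdar, P. Moreno-Sanchez, S. Ruj. LightSwap: An atomic swap does not require timeouts at both blockchains. 2022.

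[18] P. Rösler, K. Schambach, J. Thomas. Atomic swaps with relaxed assumptions. Cryptology ePrint Archive 2026/746.

[19] O. Shlomovits, O. Leiba. JugglingSwap: Scriptless atomic cross-chain swaps. arXiv:2007.14423, 2020.

[20] P. Gerhart, J. Taylor, S. A. K. Thyagarajan. Probabilistic atomic swaps for Bitcoin and friends. arXiv:2605.04975, 2026.

[21] J. Poon, T. Dryja. The Bitcoin Lightning Network: Scalable off-chain instant payments. 2016.
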